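# Minimax Rankability Testing under Weak Transitivity through Hodge Projection and Band Scans

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of $n$ items is rankable in the weakest sense if some ordering agrees with every pairwise majority. We determine how many comparisons are needed to tell such a population from fair coin flips when nothing else is assumed. Suppose that $N$ random pairs are compared once each, and that the best ranking predicts a comparison with probability at least $(1+\varepsilon)/2$. Detection becomes possible at
$$N\asymp\min\{n^{1/2}\varepsilon^{-4},\ n^{5/6}(\log n)^{2/3}\varepsilon^{-2}\}.$$
On each branch we find the exact limiting minimax power, including its constant. One test attains it. The test combines a Hodge statistic with a scan for locally ordered bands, and it is valid in finite samples on any comparison graph. A polynomial-time test based on signed four-cycles succeeds with $n^{9/10}$ in place of $n^{5/6}(\log n)^{2/3}$. A matching low-degree lower bound indicates that this loss is unavoidable. Between the two thresholds, we determine the required degree and attain the corresponding running time up to logarithms in the exponent.

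*Keywords: Pairwise ranking, Weak stochastic transitivity, Minimax testing, Hodge decomposition, Statistical–computational gap*

## 1 Introduction

Leaderboards for players, products and language models are built from pairwise outcomes, and a ranking algorithm returns an order even when those outcomes are pure noise. Luo and Liu (2026) proposed SigRank to check for ranking structure before any model is fitted. It measures the gradient part of the Hodge decomposition (Jiang et al. 2011) and calibrates it by random sign changes. In a round robin it is equivalent to the circular-triad test of Kendall and Babington Smith (1940).

The level of SigRank requires no link function. Its power guarantee, however, assumes that mean margins are differences of scores, so a non-rejection says little about other rankable populations. We ask what can be detected when the alternative is also free of any response model. We assume only *weak stochastic transitivity* (WST): in some ordering, every item beats each lower item with probability at least one half. This includes the Bradley–Terry, Thurstone, noisy-sorting and strongly transitive models.

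The closest detection results concern particular WST alternatives. Kunisky, Spielman and Yu (2024) found the threshold for a round robin in which all margins are equal. Kunisky, Spielman, Wein and Yu (2024) treated a ranked subset of items under the random design used here. In our notation, these alternatives are detected by a quadratic statistic once $N\varepsilon^2$ passes the scale $\sqrt n$. For two-sample testing in Frobenius norm with repeated comparisons, Rastogi et al. (2022) showed that WST gives no gain over having no assumption. Tests of transitivity or of lack of fit (Toyoda 2026; Singh and Davidov 2026) address a different question, namely whether an ordered model holds.

We show that WST has its own detection boundary, polynomially separated from both extremes.

| Setting | Comparisons $N$ | Critical $\varepsilon$ in a round robin |
|---|---|---|
| Equal margins (earlier work) | $n^{1/2}\varepsilon^{-2}$ | $n^{-3/4}$ |
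| WST, best test | $\min\{n^{1/2}\varepsilon^{-4},\,n^{5/6}(\log n)^{2/3}\varepsilon^{-2}\}$ | $n^{-7/12}(\log n)^{1/3}$ |
| WST, polynomial time (tight for low-degree tests) | $\min\{n^{1/2}\varepsilon^{-4},\,n^{9/10}\varepsilon^{-2}\}$ | $n^{-11/20}$ |
| No transitivity assumed | at least $n\varepsilon^{-2}$ | at least $n^{-1/2}$ |
| WST, Hodge statistic alone | at least $n^{1/2}\varepsilon^{-4}$ | at least $n^{-3/8}$ |

The exponents come from a trade-off. An acyclic flow can make its gradient part small only by concentrating on pairs that are close in rank, and that concentration exposes it to a scan.

Several tools are borrowed. Pairing a global statistic with a scan, and truncating a likelihood ratio on subsets, follow Butucea and Ingster (2013) and Arias-Castro and Verzelen (2014). Second moments over tables of label overlaps follow Banks et al. (2016), and signed subgraph counts follow Bubeck et al. (2016). Our hard instances are directed, tapered relatives of the planted dense cycles of Mao, Wein and Zhang (2023, 2024), who found a computational gap and located the statistical threshold up to a logarithm. Adding noise to pass from low-degree bounds to statistical bounds appears in Hsieh et al. (2026).

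Section 2 constructs the tests and gives two examples. Section 3 states the main results, and Section 4 discusses their scope. All proofs are in Supplementary Sections S1–S4.

## 2 Rankability tests

Informally, the hypotheses are as follows.

- $H_0$: Given which pairs were compared, the outcomes are independent fair coin flips.
- $H_1$: Some ranking never contradicts the more likely outcome of a pair, and it predicts a random comparison with probability at least $(1+\varepsilon)/2$.

### 2.1 Weak transitivity and Hodge projections

A *flow* is an antisymmetric $n\times n$ matrix. For flows, write $\langle a,b\rangle=\sum_{i<j}a_{ij}b_{ij}$ and $\|a\|^2=\langle a,a\rangle$. Put $M=\binom n2$ and $\ell=\log n$.

Each pair is compared independently with probability $p\in(0,1]$. The compared pairs form the graph $G$, and $N=pM$ is their expected number. A compared pair has an independent outcome $y_{ij}=-y_{ji}\in\{-1,1\}$ with mean $\mu_{ij}$. Other pairs have $y_{ij}=0$. The null is $\mu=0$, and a round robin has $p=1$.

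**Definition 2.1.** A flow $\mu$ with entries in $[-1,1]$ is *WST* if the items can be labelled so that $\mu_{ij}\ge0$ for all $i<j$. Its *ranking advantage* is
$$\rho(\mu)=M^{-1}\sum_{i<j}|\mu_{ij}|.$$
The alternative $\mathcal W(\varepsilon)$ consists of all WST flows with $\rho(\mu)\ge\varepsilon$.

On the complete graph, the Hodge projection of $\mu$ is the flow $\theta_i-\theta_j$, where $\theta_i=n^{-1}\sum_j\mu_{ij}$. We measure its size by $h(\mu)=(n^{-1}\sum_i\theta_i^2)^{1/2}$.

**Lemma 2.2 (Scores or bands).** Let $n\ge3$ and $q>0$, and suppose that $\mu_{ij}\ge0$ for $i<j$.

(i) Given $t_1>\dots>t_n$, let $\|t\|_n^2=n^{-1}\sum_it_i^2$, and let $T$ be the flow with $T_{ij}=\{1-q(t_i-t_j)\}_+$ for $i<j$. Then
$$M\rho(\mu)\le qn^2\|t\|_n\,h(\mu)+\langle\mu,T\rangle.\tag{1}$$

(ii) Either $h(\mu)\ge\rho(\mu)/(2q)$, or
$$\sum_{0<j-i\le n/q}\mu_{ij}\ge M\rho(\mu)/2.\tag{2}$$

We use (1) with the quantiles of a density $\phi$ on $[-1,1]$, defined by $\int_{t_i}^1\phi=(i-\frac12)/n$. The Epanechnikov and biweight densities turn out to be optimal:
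$$\phi_E(t)=\tfrac34(1-t^2),\qquad \phi_B(t)=\tfrac{15}{16}(1-t^2)^2.$$
Their variances are $1/5$ and $1/7$. Also $\int\phi_E^2=3/5$, and $I:=\int\phi_B^{3/2}$ satisfies $I^2=135/196$.

### 2.2 Test statistics

The *Hodge statistic* and the *four-cycle statistic* are
$$U_2=\sum_i\sum_{j<k}y_{ij}y_{ik},\qquad U_4=\sum_{i,j,k,l\text{ distinct}}y_{ij}y_{jk}y_{kl}y_{li}.$$
Since $U_2=\frac12\sum_i(\sum_jy_{ij})^2-\|y\|^2$, in a round robin it is an increasing affine function of the SigRank statistic. It is also the statistic of Kunisky, Spielman and Yu (2024).

For a fixed flow $T$, called a *template*, put $Z_T=\langle y,T\rangle/\|y\odot T\|$. Here $\odot$ is the entrywise product and $0/0=0$. Let $H(T)$ be the logarithm of the number of distinct flows obtained by relabelling the items of $T$.

Set $K=\lceil\sqrt\ell\,\rceil$. For each $q\in\{1,\dots,n\}$, let $T^q$ be the flow in Lemma 2.2(i) built from the biweight quantiles. Cut $[-1,1]$ into $2K$ equal segments, and cut each segment into $q$ equal cells. Let $\bar t_i$ be the midpoint of the cell containing $t_i$. For $i<j$ and $1\le k\le2K$, define
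$$T^{q,k}_{ij}=\{1-q(\bar t_i-\bar t_j)\}_+\,\mathbf 1\{t_i,t_j\text{ lie in different cells of segment }k\}.$$
Let $T^{q,0}=T^q-\sum_{k\ge1}T^{q,k}$. Rounding to cells reduces the number of relabellings, which is needed for the sharp constant.

**Definition 2.3 (Tests).** Fix $\alpha\in(0,1)$. The test $\varphi_*$ rejects if either of the following occurs.

1. The exact upper-tail sign-randomization $p$-value of $U_2$ is at most $\alpha(1-1/n)$.
2. Some relabelling $T$ of one of the $n(2K+1)$ templates $T^{q,k}$ has
$$Z_T>\bigl[2H(T)+2\log\{n^2(2K+1)/\alpha\}\bigr]^{1/2}.$$

The test $\varphi_{\rm poly}$ rejects if $U_k>(2V_k/\alpha)^{1/2}$ for $k=2$ or $k=4$, where $V_k$ is the variance of $U_k$ under sign randomization.

Neither test uses $p$ or $\varepsilon$. The second runs in polynomial time, since $V_2$ counts the two-edge paths of $G$ and $V_4/64$ counts its four-cycles.

### 2.3 Exact conditional randomization validity

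**Theorem 2.4 (Finite-sample validity).** Fix any simple graph $G$. If the signs on its edges are independent and fair, then $\varphi_*$ and $\varphi_{\rm poly}$ each reject with probability at most $\alpha$.

The random design is therefore needed only for the analysis of power.

### 2.4 Illustrative examples

**Example 2.5 (A ladder that SigRank misses).** Let $Q\to\infty$ with $Q=o(n)$, and form $Q$ tiers of $\lfloor n/Q\rfloor$ items. Give tier $a$ the margin $\sin(\pi a/Q)$ over tier $a+1$, and set all other margins to zero. This flow is WST, with $\rho\sim4/(\pi Q)$ and $h\le\pi/Q^2$. By Lemma S2.1, the test based on $U_2$ has power at most $\alpha+o(1)$ when $\sqrt n\ll N\ll\sqrt n/\rho^4$. In a round robin, SigRank thus misses ladders with $\rho=o(n^{-3/8})$.

**Example 2.6 (A circle that every test misses).** Assign the items independently and uniformly to three tiers. Give each tier the margin $\gamma$ over the next in cyclic order. Ranking by tier predicts a random comparison with probability $\frac12+\gamma/9+o_P(\gamma)$. Yet every level-$\alpha$ test has average power at most $\alpha+o(1)$ when $N\gamma^2=o(n)$, as shown in Section S4.4. Any exponent of $n$ below one must therefore come from acyclicity.

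## 3 Statistical properties

Throughout, $n\to\infty$, $\varepsilon\to0$ and $N/\sqrt n\to\infty$. Let $\Phi$ be the standard normal distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. Define
$$\operatorname{Pow}(\varphi)=\inf_{\mu\in\mathcal W(\varepsilon)}\mathbb E_\mu\varphi,\qquad \operatorname{Pow}^*=\sup_{\varphi:\ \mathbb E_0\varphi\le\alpha}\operatorname{Pow}(\varphi).$$
The supremum includes randomized tests that know $p$ and $\varepsilon$.

### 3.1 Minimax power

Two signal-to-noise ratios govern the problem:
$$\delta_E=\frac{125\sqrt2}{576}\,\frac{N\varepsilon^4}{\sqrt n},\qquad \delta_B=7\sqrt2\Bigl(\frac{196}{405}\Bigr)^2\frac{N^3\varepsilon^6}{n^{5/2}(\log n)^2}.$$

**Theorem 3.1 (Exact minimax power).** Suppose that $\delta_E\to d_E$ and $\delta_B\to d_B$ in $[0,\infty]$, and put $d=\max(d_E,d_B)$.

(i) If $d>0$, then $\liminf\operatorname{Pow}(\varphi_*)\ge\Phi(d-z_\alpha)$.

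(ii) If $\min(d_E,d_B)=0$, then
$$\operatorname{Pow}^*\longrightarrow\Phi(d-z_\alpha).$$

(iii) In all cases, $\limsup\operatorname{Pow}^*\le\Phi(C_0d-z_\alpha)$ for an absolute constant $C_0$.

**Corollary 3.2 (Sample complexity).** Let $N^*=\min\{n^{1/2}\varepsilon^{-4},\,n^{5/6}\ell^{2/3}\varepsilon^{-2}\}$. Then $\operatorname{Pow}^*\to1$ if and only if $N/N^*\to\infty$, and $\operatorname{Pow}^*\to\alpha$ if and only if $N/N^*\to0$.

The corollary follows by taking subsequences. The two branches meet at $\varepsilon\asymp n^{-1/6}\ell^{-1/3}$, and only there is the constant left undetermined. For larger $\varepsilon$, the proof shows that the Hodge statistic alone is exactly minimax. For smaller $\varepsilon$, it is suboptimal by Example 2.5, and adding the scan restores exact optimality.

### 3.2 Polynomial-time testing

**Theorem 3.3.** If $N/\min\{n^{1/2}\varepsilon^{-4},\,n^{9/10}\varepsilon^{-2}\}\to\infty$, then $\operatorname{Pow}(\varphi_{\rm poly})\to1$.

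### 3.3 The computational gap

Failure of all low-degree polynomials is a standard form of evidence for computational hardness (Hopkins 2018; Kunisky, Wein and Bandeira 2022). Degree $D$ serves as a proxy for running time $e^D$, up to logarithms in the exponent.

**Theorem 3.4 (Degree and running time).** Put $u=N\varepsilon^2$ and $D_*=n^{5/2}/u^2$. Suppose that $N\varepsilon^4=o(\sqrt n)$, $u=o(n^{9/10})$ and $u\ge cn^{5/6}\ell^{2/3}$ for some $c>0$.

(i) For every sequence $D=o(D_*)$ there is a prior on $\mathcal W(\varepsilon)$, with mixture law $\mathbb P_1$, such that
$$|\mathbb E_1g-\mathbb E_0g|\le o(1)\sqrt{\operatorname{Var}_0g}$$
uniformly over all polynomials $g(y)$ of degree at most $D$.

(ii) If $u\ge n^{5/6}\ell^3$, there is a conditionally valid level-$\alpha$ test with running time $\exp\{O(D_*\ell^6)\}$ whose worst-case power tends to one.

Here $D_*\gg n^{7/10}$. Degree four therefore suffices just above $u=n^{9/10}$, while degree $n^{7/10}$ fails just below it. Part (i) is an unconditional theorem about polynomials. Its extension to all efficient algorithms is conjectural.

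## 4 Discussion

These results give a non-rejection a quantitative meaning. Every WST population whose advantage is of larger order than the boundary in Corollary 3.2 is detected by $\varphi_*$ with probability tending to one. No level-$\alpha$ procedure has that property at a smaller scale. The results also give the cost of dropping the response model. For weak signals the exponent of $n$ rises from $1/2$ to $5/6$, and to $9/10$ for low-degree tests.

The power results concern uniformly sampled pairs with one outcome each. Repeated comparisons allow $\sum\mu_{ij}^2$ to be estimated directly, and our lower bounds do not cover that design. The boundary for an arbitrary fixed graph and the constant where the two branches meet remain open.

## Supplementary materials

The symbols $c,C$ denote positive constants independent of $n$. Worst-case power is bounded along arbitrary sequences $\mu\in\mathcal W(\varepsilon)$, and we pass to subsequences freely. The tests are invariant under relabelling, so in upper bounds we assume that $\mu_{ij}\ge0$ for $i<j$. We will use
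$$\delta_B\asymp\frac{\delta_E^3}{n\ell^2\varepsilon^6},\qquad \frac{\delta_B}{\delta_E}\asymp\Bigl(\frac{np\varepsilon}{\ell}\Bigr)^2.\tag{3}$$

### S1 Proofs for Section 2

*Proof of Lemma 2.2.* For any vector $t$,
$$\sum_{i<j}\mu_{ij}(t_i-t_j)=n\sum_i\theta_it_i\le n^2\|t\|_nh.$$
For (i), multiply $1\le q(t_i-t_j)+T_{ij}$ by $\mu_{ij}$ and sum. For (ii), take $t_i=(n+1)/2-i$, so that $\|t\|_n\le n/\sqrt{12}$. If (2) fails, the left side of the display is at least $M\rho n/(2q)$. This gives $h\ge\rho/(2q)$. ∎

*Proof of Theorem 2.4.* An exact randomization $p$-value is valid. Hoeffding's inequality gives $\mathbb P(Z_T>z)\le e^{-z^2/2}$, so by a union bound the scan rejects with probability at most $\alpha/n$. The statistics $U_2$ and $U_4$ have mean zero, so Chebyshev's inequality handles $\varphi_{\rm poly}$. ∎

### S2 The Hodge statistic

Put $\sigma^2=3\binom n3p^2$, $Z=U_2/\sigma$ and $\Delta(\mu)=\sqrt2Nh(\mu)^2/\sqrt n$. Note that $\sigma\asymp N/\sqrt n\to\infty$.

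**Lemma S2.1.** (a) The randomization $p$-value of $U_2$ equals $1-\Phi(Z)+o_P(1)$, and $V_2/\sigma^2\to1$ in probability.

(b) Along any sequence of flows $\mu$, one can construct $Z_0\Rightarrow\mathcal N(0,1)$ such that
$$Z=Z_0+(1+o(1))\Delta-e_n+O_P\bigl(\sqrt\rho+n^{-1/4}\sqrt\Delta\bigr),\qquad0\le e_n\le Cp\sqrt n\,\rho.$$

*Proof.* (a) The law of $G$ does not depend on $\mu$. We have $\mathbb EV_2=\sigma^2$ and $\operatorname{Var}V_2\le C(n^3p^2+n^4p^3)=o(\sigma^4)$.

The expected number of three-edge stars is at most $n^4p^3=o(\sigma^3)$. Hence the maximum degree of $G$ is $o_P(\sigma)$. If $B$ is the incidence matrix and $s$ is the vector of signs, then $U_2=\frac12s^\top(BB^\top-2\,\mathrm{Id})s$. This matrix has zero diagonal, squared Frobenius norm $2V_2$, and operator norm at most twice the maximum degree.

A standardized Rademacher quadratic form with zero diagonal is asymptotically normal when its operator norm is negligible relative to its Frobenius norm (de Jong 1987; see also Luo and Liu 2026, Theorem 3.3). So the randomization distribution function of $Z$ converges uniformly to $\Phi$ in probability.

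(b) Write $y=p\mu+\xi$. Then
$$U_2(y)=\tfrac12p^2n^3h^2-p^2\|\mu\|^2+p\sum_{i<j}(n\theta_i-n\theta_j-2\mu_{ij})\xi_{ij}+U_2(\xi).$$
After division by $\sigma$, the first two terms give $(1+o(1))\Delta-e_n$, because $\|\mu\|^2\le M\rho$. The third term has variance at most
$$2p^3(n^4h^2+4M\rho)\le C\sigma^2(\Delta/\sqrt n+\rho).$$

For the last term, let $y^0$ consist of fair signs on $G$. Generate $y_e$ on $G$ as $\operatorname{sign}(\mu_e)$ with probability $|\mu_e|$, and as $y_e^0$ otherwise. Then $\mathbb E(\xi_e-y_e^0)^2\le2p|\mu_e|$. The variables $\xi_e\xi_f-y_e^0y_f^0$ are orthogonal over distinct pairs $\{e,f\}$, with second moments at most $4p^2(|\mu_e|+|\mu_f|)$. Hence $\mathbb E\{U_2(\xi)-U_2(y^0)\}^2\le C\sigma^2\rho$. Take $Z_0=U_2(y^0)/\sigma$. ∎

**Corollary S2.2.** Suppose that $r=o(n^{1/4})$ and $\sqrt2N\varepsilon^2/(r^2\sqrt n)\to d\in(0,\infty]$. If $\rho(\mu)\ge\varepsilon$ and $h(\mu)\ge(1-o(1))\rho(\mu)/r$, then $\liminf\mathbb P_\mu(Z>z)\ge\Phi(d-z)$ for every $z$.

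*Proof.* We have $n\varepsilon\ge\sqrt{N\varepsilon^2}\ge crn^{1/4}$. Therefore
$$e_n/\Delta\le C\rho/(nh^2)\le Cr^2/(n\varepsilon)\to0.$$
Assume that $\Delta\to d'\ge d$. If $d'=\infty$, then $Z/\Delta\to1$ in probability. Otherwise $(\rho/\varepsilon)^2\le d'/d+o(1)$, so $\rho\to0$ and $Z\Rightarrow\mathcal N(d',1)$. ∎

### S3 Upper bounds

#### S3.1 Proof of Theorem 3.1(i)

Decreasing $\varepsilon$ enlarges the alternative and leaves the test unchanged. We may therefore assume that $d<\infty$.

Let $T$ be built from the quantiles of $\phi$, and let $\bar\phi_i$ be the maximum of $\phi$ within distance $1/q$ of $t_i$. If $T_{i,i+k}>0$, then $t_i-t_{i+k}\ge k/(n\bar\phi_i)$. Comparison with an integral gives
$$\sum_{j>i}T_{ij}\le\frac{n\bar\phi_i}{2q},\qquad\sum_{j>i}T_{ij}^2\le\frac{n\bar\phi_i}{3q}.\tag{4}$$

*Case $d=d_E$.* By (3), $1/\varepsilon=O(n^{1/6}\ell^{1/3})$. Use $\phi_E$ and $q=6/(5\varepsilon)$. By (4),
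$$\langle\mu,T\rangle\le(1+o(1))\frac{n^2}{2q}\int\phi_E^2=(1+o(1))\frac{n^2\varepsilon}4.$$
Then (1) gives $h\ge(1-o(1))\rho/r$ with $r=4q/\sqrt5$. Since $\sqrt2N\varepsilon^2/(r^2\sqrt n)=\delta_E$, Corollary S2.2 and Lemma S2.1(a) give the claim.

*Case $d=d_B$.* Now $N\varepsilon^2\asymp n^{5/6}\ell^{2/3}$. Take
$$q=\lceil I^2\ell/(np\varepsilon^2)\rceil\asymp n^{1/6}\ell^{1/3},$$
so that $\log q\sim\ell/6$. We bound the scan thresholds of the templates $T^{q,k}$ in the true labelling.

First,
$$\|T^{q,0}\|^2\le Cn^2/(Kq).$$
Indeed, $O(n^2/(Kq))$ pairs share a cell, and $O(Kn^2/q^2)$ pairs in the support of $T^q$ cross a segment boundary. The other $O(n^2/q)$ nonzero entries have size at most $1/K$.

Next, let $n_k$ be the number of quantiles in segment $k$. Then $H(T^{q,k})\le n_k\log q+n\log2$ for $k\ge1$, and $H(T^{q,0})\le n\ell$. By (4), the restriction of $T^q$ to segment $k$ has squared norm at most $n_kn(\phi_k+o(1))/(3q)$, where $\phi_k$ is the value of $\phi_B$ at the segment's midpoint. A Riemann sum and the Cauchy–Schwarz inequality give
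$$\sum_{k\ge1}\sqrt{n_k}\,\|T^{q,k}\|\le\sum_{k\ge1}n_k\sqrt{\frac{n(\phi_k+o(1))}{3q}}+\sqrt n\,\|T^{q,0}\|=(I+o(1))\sqrt{\frac{n^3}{3q}}.$$

Let $z_k$ be the threshold for $T^{q,k}$. We have $z_k\le\sqrt{2n_k\log q}+C\sqrt n$ for $k\ge1$, and $z_0\le C\sqrt{n\ell}$. Also $\sum_{k\ge1}\|T^{q,k}\|\le Cn\sqrt{K/q}$. Since $1\ll K\ll\ell$,
$$\sum_{k\ge0}z_k\sqrt p\,\|T^{q,k}\|\le(I+o(1))\sqrt{\frac{pn^3\ell}{9q}}=(1+o(1))\frac{pn^2\varepsilon}3.\tag{5}$$

Each of these templates has entries in $[-1,1]$. So $\|y\odot T\|^2$ has mean $p\|T\|^2$ and variance at most $p\|T\|^2$, which implies
$$\mathbb E\,\bigl|\|y\odot T\|-\sqrt p\,\|T\|\bigr|\le1.$$
Replacing $\sqrt p\,\|T^{q,k}\|$ by $\|y\odot T^{q,k}\|$ in (5) thus costs $O_P(K\sqrt{n\ell})=o_P(N\varepsilon)$. Consequently, if the scan does not reject, then
$$\langle y,T^q\rangle\le(1+o_P(1))\,pn^2\varepsilon/3.$$
On the other hand, $\langle y,T^q\rangle=p\langle\mu,T^q\rangle+O_P(\sqrt N)$, and $\sqrt N=o(N\varepsilon)$.

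Assume that $\langle\mu,T^q\rangle/(n^2\varepsilon)$ converges in $[0,\infty]$. If the limit exceeds $1/3$, the scan rejects with probability tending to one. Otherwise (1) gives $h\ge(1-o(1))\rho/r$ with $r=6q/\sqrt7$. Finally,
$$\frac{\sqrt2N\varepsilon^2}{r^2\sqrt n}\sim\frac{7\sqrt2}{9I^4}\,\frac{N^3\varepsilon^6}{n^{5/2}\ell^2}=\delta_B,$$
so Corollary S2.2 applies. ∎

#### S3.2 Proof of Theorem 3.3

Take $q=\min(n^{1/5},8/\varepsilon)$, so that $N\varepsilon^2/(q^2\sqrt n)\to\infty$. If $h\ge\rho/(2q)$, then $Z\to\infty$ by Corollary S2.2, and $U_2$ rejects.

Otherwise (2) holds. Its left side is at most $n^2/q$, which excludes $q=8/\varepsilon$. Thus $q=n^{1/5}$ and $N\varepsilon^2/n^{9/10}\to\infty$. Put $A=(|\mu_{ij}|)$ and $\tau=\operatorname{tr}A^4$.

*Size of $\tau$.* Split the items into consecutive blocks of length $b=\lceil n/q\rceil$, the last possibly shorter. Let $E$ be the indicator matrix of pairs in equal or adjacent blocks. It has rank at most $\lceil q\rceil$ and operator norm at most $3b$. By (2) and Hölder's inequality for Schatten norms,
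$$M\varepsilon\le\operatorname{tr}(AE)\le3b\lceil q\rceil^{3/4}\tau^{1/4}.$$
Hence $\omega:=p^2\tau/n^2\ge cq(N\varepsilon^2)^2/n^2\to\infty$.

*Mean.* We use the classical argument for triangular truncation (Gohberg and Krein 1970). The matrix $A+\mu$ is strictly upper triangular, so $\operatorname{tr}(A+\mu)^4=0$. Terms of odd degree in $\mu$ vanish by transposition, leaving
$$0=\tau+\operatorname{tr}\mu^4+4\operatorname{tr}(A^2\mu^2)+2\operatorname{tr}(A\mu A\mu).$$
The last two traces have absolute value at most $(\tau\operatorname{tr}\mu^4)^{1/2}$. Therefore $\operatorname{tr}\mu^4\ge\tau/36$.

Closed walks with a repeated vertex contribute at most
$$2\sum_i\Bigl(\sum_j\mu_{ij}^2\Bigr)^2\le2\|A\mathbf1\|_2^2\le2n\sqrt\tau=o(\tau)$$
to $\operatorname{tr}\mu^4$. Thus $\mathbb EU_4\ge cp^4\tau=c\omega n^2p^2$.

*Variance.* Expand $U_4$ in the independent centred variables $y_e-p\mu_e$. Group the terms according to whether they contain four edges, three edges, two adjacent edges, two opposite edges or one edge. This gives
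$$\operatorname{Var}U_4\le C\bigl(n^4p^4+n^2p^5\|A\|_F^2+np^6\tau+p^6\|A\|_F^4+p^7\operatorname{tr}A^6\bigr).$$
Use $\|A\|_F^2\le\sqrt{n\tau}$ and $\operatorname{tr}A^6\le\tau^{3/2}$ to obtain
$$\frac{\operatorname{Var}U_4}{(\mathbb EU_4)^2}\le C\Bigl(\frac1{\omega^2}+\frac1{\sqrt n\,\omega^{3/2}}+\frac1{n\omega}+\frac1{n\sqrt\omega}\Bigr)\to0.$$
Since $V_4=O_P(n^4p^4)$, the statistic $U_4$ rejects with probability tending to one. ∎

#### S3.3 Proof of Theorem 3.4(ii)

Put $k_0=\lceil D_*\ell^5\rceil$. For disjoint nonempty sets $S,S'$ with $k=\max(|S|,|S'|)\le k_0$, let $T$ be the flow that equals one from $S$ to $S'$ and is zero on all other pairs. Reject if $U_2>(2V_2/\alpha)^{1/2}$, or if some such $T$ has
$$Z_T>\{6k\ell+2\log(2/\alpha)\}^{1/2}.$$
There are at most $n^{2k}$ templates for each $k$. This gives the running time and, by Hoeffding's and Chebyshev's inequalities, the level.

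Take $q^2=u/(\ell\sqrt n)$. If $h\ge\rho/(2q)$, then $U_2$ rejects by Corollary S2.2. Otherwise (2) holds. Then for some power of two $b\le n/q$, the pairs with $b\le j-i<2b$ have total margin at least $cn^2\varepsilon/\ell$.

Split the items into consecutive blocks of length $b$. These pairs lie in $O(n/b)$ pairs of distinct blocks, so one pair of blocks has total margin at least $cnb\varepsilon/\ell$. Let $k=\min(b,k_0)$. Averaging over subsets of these two blocks gives a template with $|S|,|S'|\le k$ and
$$\langle\mu,T\rangle\ge ck^2n\varepsilon/(b\ell).$$

Both $\langle y-p\mu,T\rangle$ and $\|y\odot T\|$ are $O_P(k\sqrt p)$. Hence $Z_T/\sqrt{k\ell}\to\infty$ in probability, provided that $ku/(b^2\ell^3)\to\infty$. If $k=b$, this ratio is at least $u^{3/2}/(n^{5/4}\ell^{7/2})\ge\ell$. If $k=k_0$, it is at least $D_*\ell^2uq^2/n^2=\ell$. ∎

### S4 Lower bounds

#### S4.1 Tier models and their low-degree likelihood ratios

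A *tier model* assigns independent labels $x_i\in\{1,\dots,Q\}$ with probabilities $\nu_a$, and sets $\mu_{ij}=f_{x_ix_j}$. The matrix $f$ is antisymmetric, with $f_{ab}\ge0$ for $a<b$ and $\gamma=\max|f_{ab}|\le1$. Every resulting flow is WST. Define
$$\vartheta=f\nu,\qquad\kappa=\frac{np\gamma^2}{Q^2},\qquad\bar\rho=\sum_{a,b}\nu_a\nu_b|f_{ab}|,$$
$$\bar\Delta=\frac{\sqrt2N}{\sqrt n}\sum_a\nu_a\vartheta_a^2,\qquad\Lambda=np\max_a\sum_b\nu_bf_{ab}^2.$$
We call a sequence of tier models *regular* if it satisfies two conditions.

- **(R1)** Uniformly in $a$, we have $\nu_a\asymp1/Q$ and $\vartheta_a=O(\gamma/Q^2)$, and row $a$ of $f$ has $O(1)$ nonzero entries.
- **(R2)** $Q\to\infty$, $Q=O(n^{1/5})$ and $\kappa=O(Q^2/\sqrt n)$.

These imply $\kappa\to0$ and $\bar\Delta=O(\sqrt n\,\kappa/Q^2)=O(1)$.

A labelling is *$s$-balanced* if each tier $a$ has size in $[(1-s)n\nu_a,(1+s)n\nu_a]$. For fixed $s$, this fails with probability at most $e^{-cn/Q}$. When it holds, $\rho(\mu)\ge(1-s)^2\bar\rho$.

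The mixture $\mathbb P_1$ has likelihood ratio
$$L=\mathbb E_x\prod_{i<j}(1+y_{ij}\mu_{ij}).$$
Let $\|\cdot\|_2$ be the norm of $L^2(\mathbb P_0)$. Write $g^{\le D}$ for the projection of $g$ onto the span of functions of at most $D$ pairs. This span contains all polynomials of degree at most $D$.

**Lemma S4.1.** For a regular tier model and $Dp\gamma^2\le1$,
$$\|L^{\le D}\|_2^2\le\exp\{\bar\Delta^2+O(\kappa+Q^2\kappa^4)\}.$$

*Proof.* For a set $F$ of pairs, put $\hat\mu_F=\mathbb E_x\prod_{e\in F}\mu_e$. The monomials $\prod_{e\in F}y_e$ are orthogonal with squared norms $p^{|F|}$. Moreover $\hat\mu_F$ factors over connected components. Thus
$$\|L^{\le D}\|_2^2=\sum_{|F|\le D}p^{|F|}\hat\mu_F^2\le\exp\Bigl(\sum_{\substack{F\text{ connected}\\1\le|F|\le D}}p^{|F|}\hat\mu_F^2\Bigr).$$
Single edges and triangles contribute zero by antisymmetry. Two-edge paths contribute $3\binom n3p^2(\sum_a\nu_a\vartheta_a^2)^2\le\bar\Delta^2$.

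The complete graph contains at most $(en)^v$ trees with $v$ vertices. For a tree with $v\ge4$, integrate out two leaves first. By (R1),
$$|\hat\mu_F|\le(C\gamma/Q^2)^2(C\gamma/Q)^{v-3}.$$
These trees contribute at most $\sum_{v\ge4}nQ^{-4}(C\kappa)^{v-1}=O(\kappa)$.

Every remaining graph has $4\le v\le D$ vertices, and consists of a spanning tree and a nonempty set of further edges. It satisfies $|\hat\mu_F|\le\gamma^{|F|}(C/Q)^{v-1}$. Summing over the further edges gives the factor
$$(1+p\gamma^2)^{\binom v2}-1\le p\gamma^2v^2e^v.$$
The total contribution is at most $\sum_{v\ge4}np\gamma^2(C\kappa)^{v-1}=O(Q^2\kappa^4)$. ∎

#### S4.2 From low degree to all tests

**Proposition S4.2.** Consider a regular tier model with $\bar\Delta\to d$, $\limsup\gamma<1$ and
$$\limsup\frac{(1+2\gamma^2)\Lambda}{4\log Q}<1.\tag{6}$$
Then every sequence of tests with $\mathbb E_0\varphi\le\alpha+o(1)$ has $\limsup\mathbb E_1\varphi\le\Phi(d-z_\alpha)$.

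*Proof.* We bound a truncated second moment roughly at a slightly stronger signal. Adding noise then removes its high-degree part, and Lemma S4.1 controls the rest.

If $1-p<n^{-3}$, replacing $p$ by one changes all laws by $o(1)$ in total variation. We may therefore assume that every atom of the null law of $y_{ij}$ has mass at least $n^{-3}$.

Put $\zeta=Q\log Q/n$. Since $\Lambda\ge cnp\gamma^2/Q$, condition (6) gives $p\gamma^2=O(\zeta)$. In particular, $Q^2\kappa^4\to0$.

Fix a small $s>0$ and put $f^+=f/(1-s)$. Define $\mu^+$, $\gamma^+$ and $\Lambda^+$ accordingly. By our assumptions, $s$ can be chosen so that, for large $n$,
$$\gamma^+<1,\qquad\tfrac14(1+s)\{1+s+2(\gamma^+)^2\}\Lambda^+\le(1-2s)\log Q.\tag{7}$$
For a set $S$ of items, let $L_{x,S}=\prod_{i<j;\ i,j\in S}(1+y_{ij}\mu^+_{ij})$. Write $L_x$ when $S$ contains all items.

*Step 1: truncation.* Put $\beta=(\log Q)^{-1/2}$. Call $S$ *thick* if it meets each tier of $x$ in either no items or at least $\beta n/Q$ items. Let $\Omega_x$ be the event that $x$ is $s$-balanced and that
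$$L_{x,S}\le Q^{(1-s)|S|}\quad\text{for every thick }S.$$

For $|v|\le1$,
$$\tfrac12\{(1+v)^{1+s}+(1-v)^{1+s}\}\le1+\tfrac s2v^2(1+s+2v^2).$$
This holds because the coefficients $\binom{1+s}{2j}$, $j\ge1$, are nonnegative and sum to $2^s-1\le s$. For balanced $x$ we also have
$$p\sum_{i<j;\ i,j\in S}(\mu_{ij}^+)^2\le(1+s)\Lambda^+|S|/2.$$
Together with (7), these bounds give
$$\mathbb E_{\mu^+}L_{x,S}^s=\mathbb E_0L_{x,S}^{1+s}\le Q^{s(1-2s)|S|}.$$
By Markov's inequality, a given $S$ violates its constraint with $\mathbb P_{\mu^+}$-probability at most $Q^{-s^2|S|}$.

A thick set of size $k$ meets at most $kQ/(\beta n)$ tiers, each of size at most $Cn/Q$. There are therefore at most $e^{Ck/\beta}$ such sets. Sum over $k\ge\beta n/Q$, using $1/\beta=o(\log Q)$. This shows that
$$\pi_n:=\mathbb E_x\mathbb P_{\mu^+}(\Omega_x^c)\le e^{-cn/Q}.\tag{8}$$

*Step 2: a rough second moment.* Let $\widetilde L=\mathbb E_x[L_x\mathbf1_{\Omega_x}]$. We claim that
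$$\|\widetilde L\|_2^2\le e^{o(\sqrt n)}.\tag{9}$$
For balanced labellings $x,x'$, let $R_{ab}=\#\{i:x_i=a,\ x_i'=b\}$ and $\bar R=n\nu\nu^\top$. Put
$$\mathcal K=\sum_{a,b}\bar R_{ab}\,\chi(R_{ab}/\bar R_{ab}),\qquad\chi(r)=r\log r-r+1.$$
For independent $x,x'$, each table $R$ has probability at most $e^{-\mathcal K}$. There are at most $(n+1)^{Q^2}$ tables.

Call a cell *heavy* if $R_{ab}\ge\beta n/Q$. Let $R^h$ be the restriction of $R$ to the heavy cells, and let $S$ be the set of items in those cells. Then $S$ is thick. Put $\Gamma=R-R^h-\bar R$. We have
$$|S|\log Q\le(1+o(1))\mathcal K,\qquad\zeta\|R^h\|_F^2\le C\mathcal K,\qquad\zeta\|\Gamma\|_F^2\le C\beta\mathcal K.\tag{10}$$
The first bound holds because heavy cells have $R_{ab}/\bar R_{ab}\ge c\beta Q$. The second follows from the first and $R_{ab}\le Cn/Q$. For the third, a cell that is not heavy has $r=R_{ab}/\bar R_{ab}\le C\beta Q$. Since $\chi(r)/(r-1)^2$ is decreasing, it follows that $(r-1)^2\le C\beta Q\chi(r)/\log Q$. On heavy cells, use $|\Gamma_{ab}|=\bar R_{ab}\le CR_{ab}/(\beta Q)$ and the second bound.

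Define the symmetric bilinear form
$$\mathcal B(X,X')=\sum_{a,a',b,b'}f^+_{aa'}f^+_{bb'}X_{ab}X'_{a'b'}.$$
Bound the factor $L_{x,S}$ using $\Omega_x$, and integrate the remaining factors. This yields
$$\mathbb E_0[L_xL_{x'}\mathbf1_{\Omega_x}\mathbf1_{\Omega_{x'}}]\le Q^{(1-s)|S|}\exp\Bigl[\frac p2\{\mathcal B(R,R)-\mathcal B(R^h,R^h)\}\Bigr].\tag{11}$$
Antisymmetry gives $\mathcal B(\bar R,\bar R)=0$. By (R1),
$$|\mathcal B(X,X')|\le C\gamma^2\|X\|_F\|X'\|_F,\qquad|\mathcal B(\bar R,X)|=\frac{n|\vartheta^\top X\vartheta|}{(1-s)^2}\le\frac{Cn\gamma^2}{Q^3}\|X\|_F.$$
Substitute $R=R^h+\bar R+\Gamma$, and use (10), $p\gamma^2=O(\zeta)$ and (R2). The logarithm of the right side of (11) is then at most
$$(1-s+o(1))\mathcal K+C\sqrt\beta\,\mathcal K+C\sqrt{Q\mathcal K}\le\mathcal K+C'Q.$$
Summing over tables gives $\|\widetilde L\|_2^2\le(n+1)^{Q^2}e^{C'Q}$. This proves (9), because $Q=O(n^{1/5})$.

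*Step 3: adding noise.* Let $\mathsf N$ be the averaging operator that independently redraws each $y_{ij}$ from its null law with probability $s$. It preserves positivity and means. It maps $\mathbb E_xL_x$ to $L$. Hence $\widehat L=\mathsf N\widetilde L$ satisfies
$$0\le\widehat L\le L,\qquad\mathbb E_0(L-\widehat L)=\pi_n.$$

For each pair, choose an orthonormal basis containing the constant function, and form the product basis. An element with $k$ nonconstant factors is an eigenfunction of $\mathsf N$ with eigenvalue $(1-s)^k$, and it is bounded by $n^{3k/2}$. At most $n^{2D}$ elements have $k\le D$. Take $D=\lfloor\sqrt n\rfloor$. By (8) and (9),
$$\|(L-\widehat L)^{\le D}\|_2\le n^{5D/2}\pi_n\to0,\qquad\|\widehat L-\widehat L^{\le D}\|_2\le(1-s)^D\|\widetilde L\|_2\to0.$$
Since $Dp\gamma^2=O(\sqrt n\,\zeta)\to0$, Lemma S4.1 gives
$$\limsup\|\widehat L\|_2^2\le e^{d^2}.\tag{12}$$

*Step 4: identifying the likelihood ratio.* Given $x_i$, the score $\theta_i$ has mean $(1-1/n)\vartheta_{x_i}$. Its conditional variance is $O(\gamma^2/(nQ))=o(\gamma^2/Q^4)$. With the law of large numbers for $\vartheta_{x_i}^2$, this gives $\Delta(\mu)\to d$ in probability. For balanced $x$, we have $\rho=O(\gamma/Q)\to0$ and $e_n=O(\sqrt\kappa)\to0$. By Lemma S2.1, $Z\Rightarrow\mathcal N(d,1)$ under $\mathbb P_1$ and $Z\Rightarrow\mathcal N(0,1)$ under $\mathbb P_0$.

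Let $W=e^{d\xi-d^2/2}$ with $\xi$ standard normal. For fixed $B$, let $g_B=\min(e^{dZ-d^2/2},B)$. We have $\mathbb E_0[\widehat Lg_B]=\mathbb E_1g_B+o(1)$. Expanding the square and using (12) gives
$$\limsup\|\widehat L-g_B\|_2^2\le\mathbb E(W-B)_+^2.$$
Put $k=e^{dz_\alpha-d^2/2}$. Since $\varphi g_B\le k\varphi+(g_B-k)_+$,
$$\limsup\mathbb E_1\varphi\le k\alpha+\mathbb E(W-k)_++\{\mathbb E(W-B)_+^2\}^{1/2}.$$
The first two terms sum to $\Phi(d-z_\alpha)$. Let $B\to\infty$. ∎

#### S4.3 Proof of Theorem 3.1(ii) and (iii)

The upper bounds on power are trivial if $d=\infty$. Suppose first that $0<d<\infty$. We build tier models that make (1) nearly an equality, using one of the triples
$$(\phi,J,g)=(\phi_E,\ \phi_E^2,\ v\mapsto1)\qquad\text{or}\qquad(\phi,J,g)=(\phi_B,\ \phi_B^{3/2},\ v\mapsto1-v).$$
In both cases $J$, extended by zero, has a Lipschitz derivative on $\mathbb R$. Direct integration gives $\int J'^2/\phi=9/5$ in the first case and $135/28=7I^2$ in the second.

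Fix $\eta\in(0,1)$ and an integer $m\ge2$. Put
$$\phi_\eta=(1-\eta)\phi+\eta/2,\qquad w=2/Q,\qquad q=1/(mw),\qquad t_a=1-(a-\tfrac12)w.$$
Let $\nu_a$ be the mass of $\phi_\eta$ on the interval of length $w$ centred at $t_a$. For an amplitude $\lambda>0$, set
$$f_{a,a+k}=\lambda\,g(k/m)\,\frac{w^2J(t_a-kw/2)}{\nu_a\nu_{a+k}},\qquad1\le k\le m,\quad a+k\le Q.$$
All other entries above the diagonal are zero. Let $g_0,g_1,g_2$ be the averages of $g(v)$, $vg(v)$ and $g(v)^2$ over $v=1/m,\dots,1$.

Terms missing at the two ends have $J=O(w^2)$. Taylor's formula therefore gives, uniformly in $a$,
$$\vartheta_a=\frac{\lambda w^2}{\nu_a}\Bigl[\sum_{k=1}^mg(k/m)\{J(t_a-kw/2)-J(t_a+kw/2)\}+O(w^2)\Bigr]=-\frac{\lambda g_1J'(t_a)}{q^2\phi_\eta(t_a)}+O(\lambda Q^{-3}).$$
Also $\gamma\asymp\lambda$, so (R1) holds. As $Q\to\infty$, Riemann sums give
$$\bar\rho\sim\frac{2\lambda g_0}q\int J,\qquad\bar\Delta\sim\frac{\sqrt2N\bar\rho^2}{q^2\sqrt n}\cdot\frac{g_1^2\int J'^2/\phi_\eta}{4g_0^2(\int J)^2},\tag{13}$$
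$$\gamma\le(1+o(1))\lambda\max\frac J{\phi_\eta^2},\qquad\Lambda\le(1+o(1))\frac{2np\lambda^2g_2}q\max\frac{J^2}{\phi_\eta^3}.\tag{14}$$

In each case below, $Q$ is chosen so that $\bar\rho\sim(1+\eta)\varepsilon$. Then $\mu\in\mathcal W(\varepsilon)$ with probability tending to one, so $\operatorname{Pow}(\varphi)\le\mathbb E_1\varphi+o(1)$. In each case $Q\to\infty$, $Q=O(n^{1/6}\ell^{1/3})$ and $\sqrt n\,\kappa/Q^2\asymp\bar\Delta=O(1)$, so (R2) holds.

*Case $d_B=0$.* Use the first triple with $\lambda=(1-\eta)^3$. Then
$$q\sim\frac{6\lambda}{5(1+\eta)\varepsilon},\qquad\limsup\gamma\le1-\eta.$$
We have $\Lambda=O(np\varepsilon)=o(\ell)$ by (3), and also $\Lambda=O(Q^3/\sqrt n)$. Use the first bound when $Q\ge n^{1/7}$ and the second otherwise. In both ranges $\Lambda=o(\log Q)$, so Proposition S4.2 applies.

As $m\to\infty$ and $\eta\to0$, the limit of $q\varepsilon$ tends to $6/5$ and the last factor in (13) tends to $5/16$. Hence $\lim\bar\Delta$ tends to $d_E$.

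*Case $d_E=0$.* Use the second triple with $\lambda^2=(1-\eta)^4q\ell/(np)$. Then
$$q\sim\frac{4g_0^2(1-\eta)^4}{(1+\eta)^2}\cdot\frac{I^2\ell}{np\varepsilon^2}\asymp n^{1/6}\ell^{1/3},\qquad\gamma^2\asymp\frac{\delta_E}{\delta_B}\to0.$$
Since $g_2\le1/3$ and $J^2=\phi^3$, (14) gives $\Lambda\le(1-\eta+o(1))\,2\ell/3$. Also $4\log Q\sim2\ell/3$, so (6) holds and Proposition S4.2 applies.

As $m\to\infty$ and $\eta\to0$, we have $g_0\to1/2$ and $g_1\to1/6$. The last factor in (13) tends to $7/36$. Hence $\lim\bar\Delta$ tends to $d_B$.

Together with part (i), these two cases prove (ii) for $d>0$.

*Case $d_E,d_B>0$.* Use the first triple with $m=2$, $\eta=1/2$ and $\lambda=c_0\min\{1,\sqrt{d_E/d_B}\}$. By (3), $\log Q\sim\ell/6$. For large $n$, equations (3), (13) and (14) give, with an absolute constant $C$,
$$\gamma\le Cc_0,\qquad\Lambda\le Cc_0\ell,\qquad\bar\Delta\le Cd_E/\lambda^2=Cd/c_0^2.$$
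For a sufficiently small absolute $c_0$, Proposition S4.2 proves (iii).

*Case $d=0$.* For any fixed $d'>0$, increase $\varepsilon$ until $\max(\delta_E,\delta_B)=d'$. The new value still tends to zero, because $N/\sqrt n\to\infty$. This change can only increase $\operatorname{Pow}^*$. The cases already treated give $\limsup\operatorname{Pow}^*\le\Phi(C_0d'-z_\alpha)$. Let $d'\to0$, and note that the constant test $\varphi=\alpha$ has power $\alpha$. ∎

#### S4.4 Proofs of Theorem 3.4(i) and Example 2.6

*Proof of Theorem 3.4(i).* Let $\omega\to\infty$ slowly, and take
$$Q=\lceil(\omega u/\sqrt n)^{1/2}\rceil,\qquad\nu_a=1/Q,\qquad f_{a,a+1}=\varepsilon Q\sin(\pi a/Q).$$
All other entries above the diagonal are zero. Then (R1) holds, $\bar\rho\sim4\varepsilon/\pi$ and $\kappa\asymp u/n$. If $\omega$ grows slowly enough, then $Q=O(n^{1/5})$ and each of the following quantities tends to zero:
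$$\gamma^2\asymp\frac{\omega N\varepsilon^4}{\sqrt n},\qquad\frac{\sqrt n\,\kappa}{Q^2}\asymp\frac1\omega,\qquad Q^2\kappa^4\asymp\frac{\omega u^5}{n^{9/2}},$$
$$Dp\gamma^2\asymp\frac{\omega D}{D_*},\qquad\frac{D\ell Q}n\asymp\frac{\sqrt\omega\,D}{D_*}\cdot\frac{n^{5/4}\ell}{u^{3/2}}.$$
Thus the model is regular, $\bar\Delta\to0$, and Lemma S4.1 gives $\|L^{\le D}\|_2\to1$.

Condition the labelling to be $0.1$-balanced. Since $0.81\cdot4/\pi>1$, the conditioned prior is supported on $\mathcal W(\varepsilon)$ for large $n$. Each coefficient $\hat\mu_F$ changes by at most $2e^{-cn/Q}$. The new likelihood ratio $L_1$ therefore satisfies
$$\|(L_1-L)^{\le D}\|_2\le2n^De^{-cn/Q}\to0.$$
For any polynomial $g$ of degree at most $D$, the Cauchy–Schwarz inequality gives
$$|\mathbb E_1g-\mathbb E_0g|\le\bigl(\|L_1^{\le D}\|_2^2-1\bigr)^{1/2}\sqrt{\operatorname{Var}_0g}.\qquad∎$$

*Proof for Example 2.6.* Use the overlap table $R$ of Section S4.2, with three tiers and no truncation. The cyclic matrix $f$ has $f\nu=0$ and operator norm at most $2\gamma$. Hence
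$$\mathbb E_0L^2\le\mathbb E\exp\{2p\gamma^2\|R-\bar R\|_F^2\}.$$
The nine entries of $(R-\bar R)/\sqrt n$ are uniformly sub-Gaussian. The right side therefore tends to one when $np\gamma^2\to0$, and the total variation distance between the mixture and the null vanishes. ∎
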